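\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\title{A short proof of integral stochastic comparisons of $m$-generalized order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Arab, Lando, Oliveira and Rychlik compare $m$-generalized order statistics from a transform-ordered family by combining a transfer theorem with a long analysis of sign changes. The transfer theorem is a one-line substitution, valid for a continuous reference distribution, and we do not shorten it. We replace the rest of the argument by a short proof that the density ratio is unimodal, followed by one pointwise inequality for each order. This gives conditions for the usual stochastic, increasing convex, increasing concave and, for nonnegative variables, star-shaped orders. For the last three, the reference distribution is continuous and the reference statistics have finite means. The proof applies to two statistics with a common baseline whenever the one with the larger minimal parameter has rank or common difference at least as large as the other. This includes the cases of equal ranks and of equal common differences treated before. We also show that the increasing convex and increasing concave comparisons were stated in the wrong direction, and we prove the corrected statements.

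\medskip

\noindent Mathematics Subject Classification 2020: 60E15, 62G30.

\medskip

\noindent Keywords and phrases: $m$-generalized order statistics, record values, unimodal likelihood ratio, integral stochastic order, transform stochastic order.
\end{abstract}

\section{Introduction}

Two statistics sampled from an unknown distribution $F$ can often be ranked if the shape of $F$ relative to a reference distribution $G$ is known. For ordinary order statistics this idea was developed by \citet{LAO} and \citet{ALO}. \citet{ALOR} carried it over to the generalized order statistics of \citet{Kamps}, a model that also contains records and progressively censored samples.

The argument of \citet{ALOR} has two parts. Their Theorem~1, which they call the main theorem, transfers an integral order from the baseline $G$ to the baseline $F$. The sufficient conditions announced in their abstract come from checking its hypothesis for $m$-generalized order statistics, and almost all of the work lies there. They count the sign changes of a difference of two densities by a generalized Descartes rule. This requires separate treatments of zero and nonzero common differences, of the possible orderings of four exponents, and of equal and unequal ranks. One boundary case also needs a perturbation argument. Two criteria from \citet{SS} then turn the sign patterns into stochastic orders.

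We claim no simplification of the transfer step. It is a single substitution, already used by \citet{ALO}, and we record it as Theorem~\ref{transfer}, with a hypothesis that was left implicit and cannot be omitted. Our contribution is a short proof of the comparison conditions, collected in Theorem~\ref{main}. We study the ratio of the two densities in the variable $t=-\ln(1-u)$. The normalizing constants disappear from its logarithmic derivative, and two displayed formulas show that the ratio is unimodal. Its limit at the origin then determines the sign pattern, boundary case included. Each order follows by integrating a pointwise inequality. Only the density formula and elementary calculus are used.

The shorter proof also allows the ranks and the common differences to differ simultaneously, under condition (\ref{A}) below. Moreover, it shows that the increasing convex and increasing concave comparisons of \citet{ALOR} are false in the direction printed there (Remark~\ref{direction}). We prove the corrected versions. Their results on sign patterns, on the usual stochastic order and on the star-shaped order of nonnegative variables, for a common baseline, are recovered as stated. We do not treat their Proposition~10, stated without proof, whose reference distribution lives on the negative half-line, outside the usual domain of the star order. Nor do we treat their remarks on unequal baselines or their exceedance bounds, which are independent of the main theorem.

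The tools are classical. Unimodal and log-concave density ratios were used to compare variability by \citet{Whitt}. \citet{Yu09} and \citet{Derbazi} read off the usual stochastic order from the limit of such a ratio at the left endpoint. \citet{Yu09} also shows that a gamma law is log-concave relative to a gamma convolution with the same total shape. This covers our lemma when the ranks are equal and one common difference is zero. The monotonicity and log-concavity of the quotients $g_\mu/g_\nu$ that appear below were studied by \citet{GuoQi}. For equal ranks, a single crossing of the distribution functions can also be obtained from Theorem~1 of \citet{Yu17}, which allows more general parameters and is proved by induction and a continuity argument. The comparison with a chord goes back at least to \citet{KN}, and integral inequalities for star-shaped functions to \citet{BMP}. None of these results is assumed below.

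\section{Preliminaries and main theorems}

Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $(0,1)$. The uniform generalized order statistic (GOS) of rank $r$ with parameters $\gamma_1,\ldots,\gamma_r>0$ is distributed as
\begin{equation}\label{product}
U=1-\prod_{i=1}^r \xi_i^{1/\gamma_i},
\end{equation}
and the GOS with baseline distribution function $F$ is $F^{-1}(U)$. Throughout, $U$ and $U'$ are two uniform GOS, and
\[
X=F^{-1}(U),\qquad X'=F^{-1}(U'),\qquad Y=G^{-1}(U),\qquad Y'=G^{-1}(U').
\]

\begin{definition}[see \citealp{Muller,ALO}]
Let $\mathcal H$ be a class of nondecreasing functions. The integral order $X\succeq^I_{\mathcal H}X'$ means that $\E h(X)\ge\E h(X')$ whenever $h\in\mathcal H$ and both sides exist. The transform order $F\succeq^T_{\mathcal H}G$ means that $F^{-1}\circ G\in\mathcal H$.
\end{definition}

The class of all nondecreasing functions generates the integral order $\succeq_{st}$. Its convex, concave and star-shaped members generate $\succeq_{icx}$, $\succeq_{icv}$ and $\succeq_{ss}$. Here a function on an interval in $[0,\infty)$ is star-shaped if it equals $x$ times a nonnegative nondecreasing function. Each of these classes is closed under composition. We write $F\succeq_c G$, $F\preceq_c G$ or $F\succeq_*G$ when $F^{-1}\circ G$ is convex, concave or star-shaped, respectively, on the interval $\{0<G<1\}$.

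\begin{theorem}[\citealp{ALOR}, Theorem 1]\label{transfer}
Let $\mathcal H$ be closed under composition, and let $U,U'$ have arbitrary ranks and parameters. Assume that
\begin{equation}\label{identity}
F^{-1}\circ G\circ G^{-1}=F^{-1}\quad\text{almost everywhere on }(0,1),
\end{equation}
as is the case for every continuous $G$. If $F\succeq^T_{\mathcal H}G$ and $Y\succeq^I_{\mathcal H}Y'$, then $X\succeq^I_{\mathcal H}X'$.
\end{theorem}

\begin{proof}
Put $\phi=F^{-1}\circ G$. Since $U$ and $U'$ have densities, $X=\phi(Y)$ and $X'=\phi(Y')$ almost surely. Given $h\in\mathcal H$, apply the hypothesis to $h\circ\phi\in\mathcal H$.
\end{proof}

\begin{remark}
The original proof uses (\ref{identity}) without listing it as an assumption, and the statement fails without it. Let $\mathcal H$ consist of all nondecreasing functions, let $G$ be a point mass, and let $F$ be uniform on $(0,1)$. Then $F\succeq^T_{\mathcal H}G$ and $Y=Y'$. But if $U$ and $U'$ have rank one and parameters $2$ and $1$, then $\E X=1/3<1/2=\E X'$.
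\end{remark}

An $m$-GOS of type $(r,\gamma,\mu)$ is a GOS of rank $r$ with $\gamma_i=\gamma+(i-1)\mu$. We call $\gamma>0$ its minimal parameter and $\mu\ge0$ its common difference. Put
\[
M(r,\gamma,\mu)=\prod_{i=1}^r\bigl(\gamma+(i-1)\mu\bigr),\qquad g_\mu(t)=\int_0^te^{-\mu x}\,dx .
\]
The uniform $m$-GOS of this type has the density \citep[Lemma~3.1.2]{Kamps}
\begin{equation}\label{density}
f_{r,\gamma,\mu}(u)=\frac{M(r,\gamma,\mu)}{(r-1)!}\,e^{-(\gamma-1)t}\,g_\mu(t)^{r-1},
\qquad t=-\ln(1-u),\quad 0<u<1.
\end{equation}
From now on $U$ has type $(r,\gamma,\mu)$, $U'$ has type $(q,\beta,\nu)$, and $\Delta=f_{r,\gamma,\mu}-f_{q,\beta,\nu}$. Our assumption on the parameters is
\begin{equation}\label{A}
\gamma>\beta,\quad\text{and at least one of }\ r\ge q,\ \ \mu\ge\nu\ \text{ holds}. \tag{A}
\end{equation}
Its second part is automatic in the two settings of \citet{ALOR}, namely $r=q$ and $\mu=\nu$. The kind of comparison available depends on the crossing condition
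\begin{equation}\label{C}
r>q,\qquad\text{or}\qquad r=q\ \text{ and }\ M(r,\gamma,\mu)<M(q,\beta,\nu). \tag{C}
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(\ref{A})}.
\begin{enumerate}[(i)]
\item If {\rm(\ref{C})} fails, then $X\preceq_{st}X'$ for every $F$.
\end{enumerate}
Suppose now that {\rm(\ref{C})} holds, that $G$ is continuous, and that $Y$ and $Y'$ have finite means.
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item If $F\succeq_cG$ and $\E Y\le\E Y'$, then $X\preceq_{icx}X'$.
\item If $F\preceq_cG$ and $\E Y\ge\E Y'$, then $X\succeq_{icv}X'$.
\item Let $G(0)=0$, and let $a$ be the smallest zero of $\Delta$ in $(0,1)$. If $F\succeq_*G$ and
\begin{equation}\label{tail}
\int_a^1G^{-1}(u)\,\Delta(u)\,du\le0,
\end{equation}
then $X\preceq_{ss}X'$.
\end{enumerate}
In each of (ii)--(iv), the numerical inequality is also necessary for the conclusion when $F=G$.
\end{theorem}

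\section{$m$-Generalized order statistics}

Theorem~\ref{main} rests on the following lemma, which contains Lemmas~2 and~3 of \citet{ALOR}.

\begin{lemma}\label{signs}
Under {\rm(\ref{A})} there are $0\le a<b<1$ such that $\Delta>0$ on $(a,b)$ and $\Delta<0$ on $(0,1)\setminus[a,b]$. Moreover, $a>0$ if and only if {\rm(\ref{C})} holds.
\end{lemma}

\begin{proof}
By (\ref{density}), $\Delta(1-e^{-t})$ has the sign of the log-likelihood ratio
\[
\ell(t)=c-(\gamma-\beta)t+(r-1)\ln g_\mu(t)-(q-1)\ln g_\nu(t),
\qquad c=\ln\frac{M(r,\gamma,\mu)\,(q-1)!}{M(q,\beta,\nu)\,(r-1)!}.
\]
Put $s_\mu(t)=e^{\mu t}g_\mu(t)=\int_0^te^{\mu x}dx$, so that $(\ln g_\mu)'=1/s_\mu$ and $(\ln s_\mu)'=1/g_\mu$. When $r=q=1$ the common differences play no role, and we take them equal.

If $\mu\ge\nu$, then $g_\mu\le g_\nu$, so $s_\mu/s_\nu$ is nondecreasing. Hence
\[
s_\mu\,\ell'=(r-1)-(q-1)\frac{s_\mu}{s_\nu}-(\gamma-\beta)s_\mu
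\]
is strictly decreasing. If $\mu<\nu$, then $r\ge q$ and $r\ge2$. Hence
\[
\ell''=\frac{q-1}{\sigma_\nu^2}-\frac{r-1}{\sigma_\mu^2}<0,
\qquad\text{since}\quad
\sigma_\mu(t):=e^{-\mu t/2}s_\mu(t)=\int_0^t\cosh\frac{\mu x}{2}\,dx<\sigma_\nu(t).
\]

In both cases $\ell'(t)\to\beta-\gamma<0$ as $t\to\infty$. Thus $\ell$ increases strictly on a possibly empty initial interval and then decreases strictly to $-\infty$. It is positive somewhere, because $\int_0^1\Delta=0$. This gives $a$ and $b$, with $a>0$ exactly when $\ell(0+)<0$. Finally, $g_\mu(t)\sim t$ as $t\downarrow0$, so $\ell(t)=c+(r-q)\ln t+o(1)$. Therefore $\ell(0+)<0$ is equivalent to (\ref{C}).
\end{proof}

For a nondecreasing test function $h$, put $\psi=h\circ F^{-1}$. Then
\begin{equation}\label{difference}
\E h(X)-\E h(X')=\int_0^1\psi\Delta,\qquad\int_0^1\Delta=0.
\end{equation}
Each proof below bounds $\psi\Delta$ pointwise by an integrable function. The proofs therefore also cover infinite expectations, if the term $\psi f_{q,\beta,\nu}$ is moved to the other side before integrating.

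\begin{proof}[Proof of Theorem~\ref{main}(i)]
Here $a=0$. As $\psi$ is nondecreasing, $\psi\Delta\le\psi(b)\Delta$ on $(0,1)$. Integrate and use (\ref{difference}).
\end{proof}

\begin{remark}
If $r\le q$, $\gamma\ge\beta$ and $\mu\ge\nu$, then using the same $\xi_i$ in (\ref{product}) gives $U\le U'$. Up to exchanging the two statistics, this settles the case $\gamma=\beta$ whenever $r=q$ or $\mu=\nu$. Together with part (i), it yields Corollaries~1 and~2 of \citet{ALOR}.
\end{remark}

\begin{remark}
The second part of (\ref{A}) cannot be dropped from Lemma~\ref{signs}. Take the types $(2,2,0)$ and $(3,1,\nu)$. As $\nu\to\infty$, $\Delta(1-e^{-t})$ converges pointwise to $4te^{-t}-1$, whose signs are $-+-$. For each fixed $\nu$, however, $\Delta$ is positive near $0$. So $\Delta$ changes sign at least three times when $\nu$ is large.
\end{remark}

\subsection{Increasing convex and increasing concave orders}

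Assume now (\ref{A}) and (\ref{C}), so that $0<a<b<1$, and let $G$ be as in Theorem~\ref{main}. Write $w=G^{-1}$. Continuity of $G$ gives $G(w(u))=u$. Hence $w$ is strictly increasing and $\psi=\chi\circ w$, where $\chi=h\circ F^{-1}\circ G$.

\begin{proof}[Proof of Theorem~\ref{main}(ii) and (iii)]
Let $x\mapsto\lambda_0+\lambda x$ be the affine function that agrees with $\chi$ at $w(a)$ and $w(b)$. Since $\chi$ is nondecreasing, $\lambda\ge0$. In (ii), $h$ and $F^{-1}\circ G$ are convex, hence so is $\chi$. It lies below this line between the two points and above it elsewhere. By Lemma~\ref{signs},
\[
\psi\Delta\le(\lambda_0+\lambda w)\Delta,
\qquad\text{and so}\qquad
\E h(X)-\E h(X')\le\lambda\,(\E Y-\E Y')\le0 .
\]
In (iii), $\chi$ is concave and all three inequalities are reversed. For necessity, take $h(x)=x$.
\end{proof}

To make the conditions explicit, it remains to compute $\E Y$. The reference distributions in \citet{ALOR} are the generalized Pareto $W_\alpha$, its reflection $\widetilde W_\alpha$, and the logistic $L$. By independence in (\ref{product}),
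\[
S:=-\E\ln(1-U)=\sum_{i=1}^r\frac1{\gamma+(i-1)\mu},\qquad
P(s):=\E(1-U)^s=\frac{M(r,\gamma,\mu)}{M(r,\gamma+s,\mu)}\quad(s>-\gamma).
\]
These give the following values, and $\E Y'$ is obtained by substituting $(q,\beta,\nu)$ for $(r,\gamma,\mu)$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{lll}
G & w(u) & \E Y\\ \hline
W_0 & -\ln(1-u) & S\\
W_\alpha,\ \ -\beta<\alpha\ne0\quad & \bigl(1-(1-u)^\alpha\bigr)/\alpha\quad & \bigl(1-P(\alpha)\bigr)/\alpha\\
\widetilde W_0 & \ln u & -\sum_{j\ge1}P(j)/j\\
\widetilde W_\alpha,\ \ -1<\alpha\ne0 & (u^\alpha-1)/\alpha & \alpha^{-1}\sum_{j\ge1}(-1)^j\binom{\alpha}{j}P(j)\\
L & \ln u-\ln(1-u) & S-\sum_{j\ge1}P(j)/j
\end{array}
\]
The series come from expanding $\ln u$ and $u^\alpha$ in powers of $1-u$. Their terms eventually have constant sign, which justifies termwise integration. The sums are finite because the density (\ref{density}) is bounded near $0$. With these choices of $G$, parts (ii) and (iii) are the corrected forms of Propositions~1--7 of \citet{ALOR}.

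\begin{remark}\label{direction}
A correction is needed. For $F=G$, the test functions $\min(x-w(a),0)$ and $\max(x-w(b),0)$ give in (\ref{difference}) the values
\[
\int_0^a\bigl(w-w(a)\bigr)\Delta>0\qquad\text{and}\qquad\int_b^1\bigl(w-w(b)\bigr)\Delta<0 .
\]
Thus neither $X\preceq_{icv}X'$ nor $X'\preceq_{icx}X$ can hold, whatever the means are. In our notation, the first relation is the conclusion of Propositions~1 and~3 of \citet{ALOR}, and the second is that of their Propositions~2 and~4.

For example, take a standard exponential baseline and the types $(2,2,0)$ and $(1,1,0)$. Both means equal $1$, so the hypotheses of their Propositions~3 and~4 are met. Yet $\E e^{-X}=4/9<1/2=\E e^{-X'}$ and $\E X^2=3/2<2=\E (X')^2$, which contradicts both conclusions.

These four propositions become true when the inequality between the means and the conclusion are both reversed. The directions in their Propositions~5--7 must likewise be replaced by those of (ii) and (iii). For ordinary order statistics, our directions agree with \citet{LAO} and \citet{ALO}.
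\end{remark}

\subsection{Star-shaped order}

\begin{proof}[Proof of Theorem~\ref{main}(iv)]
Since $G(0)=0$, we have $w>0$. If $h$ is star-shaped, so is $\chi$. Hence $\psi=\kappa w$ with $\kappa$ nonnegative and nondecreasing. By Lemma~\ref{signs},
\[
\psi\Delta\le\kappa(b)\,w\Delta\,\mathbf 1_{(a,1)} .
\]
Indeed, the left side is nonpositive on $(0,a)$, while $(\kappa-\kappa(b))\Delta\le0$ on $(a,1)$. Integrating and using (\ref{tail}) gives $\E h(X)\le\E h(X')$. For necessity, take $h(x)=x\mathbf 1\{x>w(a)\}$.
\end{proof}

The integral in (\ref{tail}) equals $\E[Y\mathbf 1\{Y>y\}]-\E[Y'\mathbf 1\{Y'>y\}]$ at $y=w(a)$. For $G=W_\alpha$ with $\alpha>-\beta$, this is the difference of the functions denoted by $Z$ in \citet{ALOR}, and $a$ is their $x_*$. So part (iv) contains every case of their Propositions~8 and~9.

\section{Order statistics and $k$-th record values}

The order statistic $X_{i:n}$ has type $(i,n+1-i,1)$. For a continuous baseline, the $n$-th value $R_n^{(k)}$ of the $k$-th upper records has type $(n,k,0)$. Their means under the standard exponential baseline $W_0$ are
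\[
S(X_{i:n})=\sum_{l=n+1-i}^n\frac1l,\qquad S(R_n^{(k)})=\frac nk .
\]
The relations $F\succeq_cW_0$, $F\preceq_cW_0$ and $F\succeq_*W_0$ describe, respectively, a decreasing failure rate (DFR), an increasing failure rate (IFR) and a decreasing failure rate on average (DFRA).

\begin{corollary}
Let $F$ be continuous, and let $(X,X')$ be one of the following pairs:
\begin{enumerate}[(a)]
\item $(X_{i:n},X_{j:m})$ with $i>j$ and $n-i>m-j$;
\item $(R_n^{(k)},R_m^{(j)})$ with $n>m$ and $k>j$;
\item $(X_{i:n},R_m^{(j)})$ with $i>m$ and $n+1-i>j$.
\end{enumerate}
If $F$ is DFR and $S(X)\le S(X')$, then $X\preceq_{icx}X'$. If $F$ is IFR and $S(X)\ge S(X')$, then $X\succeq_{icv}X'$. If $F$ is DFRA and {\rm(\ref{tail})} holds for $G=W_0$, then $X\preceq_{ss}X'$.
\end{corollary}

\begin{proof}
Each pair satisfies (\ref{A}) and (\ref{C}). Apply Theorem~\ref{main} with $G=W_0$.
\end{proof}

Continuity of $F$ is used only to identify records as GOS, so it is not needed in (a). Taking $G=W_\alpha$ with $\alpha>-\beta$ gives the corresponding statements for generalized failure rates. In (c) both the ranks and the common differences are unequal, a case not covered by the sign lemmas of \citet{ALOR}.

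\end{document}
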